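\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumitem,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\spr}{sp}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\textbf{Randomized Subsampling Intervals of Infinite-Order Accuracy Under Two-way Clustering with Rapidly Mixing Time Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a randomized subsampling confidence interval for two-way clustered panels that requires neither a choice of subsample size nor knowledge of the convergence rate. The two dimensions of the panel grow proportionally, and the time effects are absolutely regular with coefficients that decay faster than any power. The interval is asymptotically valid whenever the estimator converges at a polynomial rate to a continuous law. If, in addition, expectations of smooth functions of the normalized estimator have asymptotic expansions in powers of the sample size, the coverage error is $O(T^{-A})$ for every $A$. The powers may be unknown, provided those that are not multiples of $1/2$ have nonvanishing coefficients. When the limiting quantiles are unique, this accuracy costs nothing in length to first order. We prove the required expansion for smooth functions of panel means with moments of all orders, including degenerate non-Gaussian cases, without a Cram\'er condition. All results are asymptotic and hold for a fixed data generating process.
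\end{abstract}

\section{Introduction}
Two-way clustered standard errors, proposed by Cameron, Gelbach and Miller (2011), are routine in panel data. Chiang, Hansen and Sasaki (2024) and Chen and Vogelsang (2024) allow the time effects to be serially correlated. Menzel (2021) shows that even the sample mean can have a nonstandard rate and a non-Gaussian limit, and that its law cannot be estimated uniformly. He also gives a bootstrap with refinements for Gaussian limits and independent time effects. Hounyo and Lin (2026) and Hounyo, Lin, Song and Wang (2026) study how much uniformity can be recovered. Miao (2026) proves that subsampling is valid under serial correlation for any estimator with a limit law. His intervals undercover in simulations when the serial correlation is strong. He ends with two open problems: to choose the subsample size with a guarantee of optimality, and to dispense with knowledge of the rate.

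The first problem reflects a familiar weakness of subsampling. The method of Politis and Romano (1994) is very general, but it is not very accurate. Small subsamples have the wrong distribution, and large ones are too few. Selection rules, such as minimum volatility (Politis, Romano and Wolf, 1999) or the bootstrap rule of Bickel and Sakov (2008), try to balance these two errors. Richardson extrapolation removes a leading error term of known order (Bickel and Yahav, 1988; Hall and Jing, 1996; Bertail, 1997; Bertail and Politis, 2001). For smooth statistics of independent data, each iteration of the bootstrap gains a further power of the sample size (Hall and Martin, 1988). For dependent data without a parametric model, the refinements we know of stop at a fixed power. Examples are G\"otze and K\"unsch (1996) and Andrews (2002) for the block bootstrap, and Horowitz (2003) for Markov processes.

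The main contribution of this paper is to show that subsampling can pass every fixed power. We assume that $N/T$ converges to a positive constant and that the time effects mix faster than any power. Theorem \ref{thm1} gives one randomized interval, computed only from values of the estimator on blocks of the panel, whose coverage error is $O(T^{-A})$ for every $A$. It needs a polynomial rate, a continuous limit law and a power expansion, with a nonvanishing condition on exponents that are not multiples of $1/2$. The procedure is told none of these objects. Instead of selecting one subsample size, it combines many with data-driven weights. Under our assumptions, which are stronger than Miao's, this answers both of his questions for confidence intervals: the rate is not needed, and no selection rule can have a better polynomial order of coverage error.

Theorem \ref{thm2} proves the expansion for smooth functions of means with moments of all orders. The individual, time and idiosyncratic shocks may interact arbitrarily, and the data may be discrete. The two theorems together cover means and regression coefficients, with Gaussian or non-Gaussian limits, as long as the limit is not a point mass. To our knowledge, this degree of accuracy is new even for the mean of a single mixing time series.

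Several ingredients are classical. The rate estimate follows Bertail, Politis and Romano (1999), unknown exponents are found by a version of Prony's method, and the calibration is a linear Robbins and Monro (1951) recursion. Our blocks share no rows or columns, like the cells used by Hounyo, Lin, Song and Wang (2026). Theorem \ref{thm2} is related to the expansions of G\"otze and Hipp (1983) for mixing sums and of G\"otze (1985) for functionals of independent variables. Its proof uses devices of Tikhomirov (1980) and Bergstr\"om (1951).

Section \ref{sec2} constructs the interval and states its accuracy. Section \ref{sec3} treats smooth functions of means and linear regression, and Section \ref{sec4} concludes. Appendices \ref{appA} and \ref{appB} prove the theorems. Appendix \ref{appC} contains the technical lemmas.

\section{Subsampling Intervals in Panel Data}\label{sec2}
\subsection{Model and Assumptions}
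We observe $\{X_{nt}:1\le n\le N,\ 1\le t\le T\}$. The shocks below take values in Polish spaces. Their laws and the function $f$ do not change with $N$ or $T$.

\begin{assumption}\label{a1}
(i) $X_{nt}=f(\alpha_n,\gamma_t,\varepsilon_{nt})$ for a measurable $f$. (ii) The three families of shocks are mutually independent, and $\{\alpha_n\}$ and $\{\varepsilon_{nt}\}$ are each i.i.d. (iii) $\{\gamma_t\}$ is strictly stationary, with absolute regularity coefficients $\beta_\gamma(s)=O(s^{-A})$ for every $A$. (iv) $N/T\to c\in(0,\infty)$.
\end{assumption}

Every stationary Gaussian AR(1) process satisfies (iii). Let $\hat\theta_{bl}$ be an estimator of a real parameter $\theta$, computed from $b$ individuals and $l$ consecutive dates.

\begin{assumption}\label{a2}
There are $r>0$ and a continuous distribution function $J$ such that $R_{bl}=l^r(\hat\theta_{bl}-\theta)\to_d J$ whenever $l\to\infty$ and $b/l\to c$.
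\end{assumption}

Write $\|\varphi\|_M=\max_{0\le i\le M}\sup|\varphi^{(i)}|$. Let $G(x)=1/(1+e^{-x})$ and $g=G'=G(1-G)$. Note that $|g'|\le g$.

\begin{assumption}\label{a3}
There are a set $\mathcal E\subset[0,\infty)$ that contains $0$ and has finitely many points in each bounded interval, integers $d_\lambda\ge0$ with $d_0=0$, and linear functionals $\Lambda_{\lambda,i}(\cdot\,;\rho)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $A>0$ there are $M$ and $C$ such that, for all $\rho=b/l$ near $c$ and all $\varphi$ whose norms $\|\varphi\|_0,\|\varphi\|_1,\dots$ are finite,
\begin{equation}\label{expansion}
\Big|\E\varphi(R_{bl})-\sum_{\lambda\in\mathcal E,\,\lambda\le A}\ \sum_{i=0}^{d_\lambda}l^{-\lambda}(\log l)^i\Lambda_{\lambda,i}(\varphi;\rho)\Big|\le C\|\varphi\|_M\,l^{-A},
\end{equation}
and $|\Lambda_{\lambda,i}(\varphi;\rho)|\le C\|\varphi\|_M$ for $\lambda\le A$.
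\item For each $\lambda\in\mathcal E$ with $2\lambda\notin\mathbb Z$, there are real $x,u$ with $\liminf_{\rho\to c}|\Lambda_{\lambda,d_\lambda}(G(x-u\,\cdot);\rho)|>0$.
\end{enumerate}
\end{assumption}

Part (i) concerns only smooth test functions, so it does not exclude lattice statistics. Part (ii) says that a nonstandard exponent is actually present at the panel shape $c$. It is vacuous in Section \ref{sec3}.

\subsection{Combination of Subsample Sizes}
The idea is that accurate coverage requires an estimate of the coverage probability with very small \emph{bias}. Its variance need only be moderately small. Linear extrapolation across subsample sizes supplies such an estimate. We then randomize the endpoint so that coverage is an affine function of a tuning parameter. The noise in that parameter averages out exactly.

\paragraph{Blocks.} Put $m=\lfloor\log_2(T/\log T)\rfloor$ and
\[
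b_j=2^j(\lfloor N/2^m\rfloor-1),\qquad l_j=2^j(\lfloor T/2^m\rfloor-1),\qquad 0\le j\le m.
\]
A block of level $j$ has $b_j$ individuals and $l_j$ consecutive dates. All levels have the same shape $\rho=b_0/l_0\to c$, and $b_m/N$ and $l_m/T$ tend to one. Let $k\to\infty$ be integers with $k\le\log\log T$, and put $h=(\log T)^{-1/2}$ and $j_i=\lfloor m/i\rfloor$.

Lay out one \emph{main block} of level $m$ and $k+1$ \emph{batches}, numbered $0,\dots,k$. Each batch has $\lceil T^{1/4}\rceil$ blocks of every level $j\le 2m/3$. No two blocks share an individual, and any two are at least $\sqrt T$ dates apart. The batches and gaps use $T^{11/12+o(1)}$ individuals and dates. The main block leaves at least $2^m$ of each, so the layout exists for large $T$. Let $\hat\theta_*$ be the estimate from the main block. Let $\mathbb A_{s,j}$ denote an average over the level $j$ blocks of batch $s$.

\paragraph{Step 1: rate and pilot quantile.} This step and the next use only batch $0$, the \emph{pilot}. Define the spread of a distribution by
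\[
\spr(F)=\int_{1/2}^{3/4}F^{-1}(v)\,dv-\int_{1/4}^{1/2}F^{-1}(v)\,dv.
\]
Let $\hat s_j$ be the spread of the empirical distribution of the level $j$ estimates. Let $\tilde\theta$ be the median of the estimates of level $\lfloor2m/3\rfloor$. Put
\[
\hat r=\frac{\log_2(\hat s_{j_4}/\hat s_{j_2})}{j_2-j_4},\qquad \hat\sigma_j=\hat s_{j_2}2^{-(j-j_2)\hat r}.
\]
For any level $j$ block with estimate $\hat\theta$, write $Z_j(\vartheta)=(\hat\theta-\vartheta)/\hat\sigma_j$. Given a confidence level $p\in(0,1)$, define $\hat x$ and $\hat D$ by
\[
\mathbb A_{0,j_2}\,G\Big(\frac{\hat x-Z_{j_2}(\tilde\theta)}{h}\Big)=p,\qquad 
\hat D=\mathbb A_{0,j_2}\,g\Big(\frac{\hat x-Z_{j_2}(\tilde\theta)}{h}\Big).
\]

\paragraph{Step 2: weights.} Let $\mathsf S$ be the shift in the level, $\mathsf Sy_j=y_{j+1}$. Put $\hat F_j(x,u)=\mathbb A_{0,j}G(x-uZ_j(\tilde\theta))$. For $i=2,\dots,k$, let $P_i$ be a measurably chosen minimizer of
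\begin{equation}\label{prony}
\max_{j_i\le j\le j_i+k}\ \sup_{|x|,|u|\le k}\big|P_i(\mathsf S)\hat F_j(x,u)\big|
\end{equation}
over monic polynomials of degree $k$ with all roots in $[0,1]$. Set
\[
P(z)=\prod_{i=0}^k(z-2^{-i/2})\prod_{i=2}^kP_i(z).
\]
The polynomial $P^k$ has degree $K=k^3+k$. Let $w(z)=\sum_{a<K}w_az^a$ be the remainder of $z^{m-j_2}$ on division by $P(z)^k$. The weights $w_a$ extrapolate from the levels $j_2+a$ to level $m$.

\paragraph{Step 3: calibration.} Define
\[
\varphi_\eta(z)=G\Big(\frac{\hat x-z}h\Big)+\eta\,g\Big(\frac{\hat x-z}h\Big),\qquad
\hat C_s(\eta,\vartheta)=\sum_{a<K}w_a\,\mathbb A_{s,j_2+a}\,\varphi_\eta(Z_{j_2+a}(\vartheta)).
\]
For each hypothesized value $\vartheta$, start from $\eta_0(\vartheta)=0$ and put
\begin{equation}\label{recursion}
\eta_s(\vartheta)=\operatorname{clip}\Big(\eta_{s-1}(\vartheta)+\frac{p-\hat C_s(\eta_{s-1}(\vartheta),\vartheta)}{\hat D}\Big),\qquad s=1,\dots,k,
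\end{equation}
where clip is the projection onto $[-1/2,1/2]$.

\paragraph{Step 4: the bound.} Draw an independent uniform variable $U$ on $(0,1)$ and set
\[
\Psi_p(\vartheta)=\varphi_{\eta_k(\vartheta)}\Big(\frac{\hat\theta_*-\vartheta}{\hat\sigma_m}\Big),\qquad
\hat L_p=\inf\{\vartheta:\Psi_p(\vartheta)\ge U\}.
\]
The same $U$ is used for every $p$. If $\hat s_{j_2}\hat s_{j_4}=0$, put $\hat L_p=\hat\theta_*$.

\subsection{Coverage Accuracy}
\begin{theorem}\label{thm1}
Let Assumptions \ref{a1} and \ref{a2} hold, and fix $0<p'<p<1$.
\begin{enumerate}[label=(\alph*)]
\item $\PP(\hat L_p\le\theta)\to p$. If $J$ has a unique $p$-quantile $x_p$, then $T^r(\hat\theta_*-\hat L_p)\to x_p$ in probability.
\item If Assumption \ref{a3} also holds, then $\PP(\hat L_p\le\theta)=p+O(T^{-A})$ for every $A>0$.
\item Under the conditions of (b), $\PP(\hat L_p\le\theta\le\hat L_{p'})=p-p'+O(T^{-A})$ for every $A>0$.
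\end{enumerate}
\end{theorem}

Appendix \ref{appA} gives the proof. The procedure does not depend on $A$. By (a), it remains valid to first order when there is no expansion. With unique quantiles, its length is asymptotic to $T^{-r}(x_p-x_{p'})$, the length of the infeasible interval that knows $r$ and $J$. A single time series is the special case in which $N=T$ and $f$ depends only on $\gamma_t$.

The variable $U$ can also be taken from the data by von Neumann's device. Add $\lceil T^{1/4}\rceil$ pairs of level $j_2$ blocks, and record which estimate in each untied pair is larger. The probability of a tie tends to zero because $J$ is continuous. Up to an error $O(T^{-A})$ in total variation, this gives $\lfloor T^{1/4}/2\rfloor$ fair bits independent of the other blocks. Taking $U$ to be the midpoint of the resulting dyadic interval preserves the theorem.

\begin{example}[Unknown rate and unknown exponents]\label{ex1}
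Let $X_{nt}=\theta+\alpha_n+\gamma_t+\varepsilon_{nt}$ and let $\hat\theta_{bl}$ be the mean. Suppose that $\alpha_n$ is symmetric stable with unknown index $\nu\in(1,2)$. Let $\gamma_t$ be a centered unit-variance Gaussian AR(1) process with coefficient $\phi\in(-1,1)$, and let $\varepsilon_{nt}$ be standard normal. With $r=1-1/\nu$, the root $R_{bl}$ has the law of $\rho^{-r}\alpha_1$ plus an independent centered normal variable of variance
\[
\omega=l^{-(2/\nu-1)}\Big\{\frac{1+\phi}{1-\phi}+\frac1l\Big(\frac1\rho-\frac{2\phi}{(1-\phi)^2}\Big)\Big\}+O(|\phi|^l).
\]
Taylor's formula gives
\[
\E\varphi(R_{bl})=\sum_{i<I}\frac{(\omega/2)^i}{i!}\E\varphi^{(2i)}(\rho^{-r}\alpha_1)+O(\omega^I\|\varphi\|_{2I}).
\]
This is \eqref{expansion} with exponents $i(2/\nu-1)+i'$ for $0\le i'\le i$. Unless $2\phi c=(1-\phi)^2$, each coefficient at $\rho=c$ is the expectation of a nonzero differential operator applied to $\varphi$. The logistic and stable characteristic functions have no zeros, so the coefficient is nonzero at some $\varphi=G(x-\cdot)$. Hence Assumption \ref{a3}(ii) holds and Theorem \ref{thm1} applies.
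\end{example}

\section{Expansions Under Two-way Clustering}\label{sec3}
\subsection{Smooth Functions of Means}
Let $X_{nt}$ be a random vector with mean $\mu$. Let $\theta=H(\mu)$ and $\hat\theta_{bl}=H(\bar X_{bl})$, where $\bar X_{bl}$ is the block mean. We use the usual projections
\[
a_n=\E[X_{nt}|\alpha_n]-\mu,\qquad v_t=\E[X_{nt}|\gamma_t]-\mu,\qquad e_{nt}=X_{nt}-\mu-a_n-v_t.
\]
Let $\dot H$ be the gradient of $H$ at $\mu$. Call the problem \emph{degenerate} if $\dot H'a_n=\dot H'v_t=0$ almost surely. Put $r=1$ in that case and $r=1/2$ otherwise.

\begin{assumption}\label{a4}
$X_{nt}$ has finite moments of all orders. The function $H$ is measurable and is infinitely differentiable near $\mu$.
\end{assumption}

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1} and \ref{a4} hold.
\begin{enumerate}[label=(\alph*)]
\item Assumption \ref{a3} holds with $\mathcal E=\{0,\frac12,1,\frac32,\dots\}$ and all $d_\lambda=0$.
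\item $R_{bl}$ converges to a law $J$ as $l\to\infty$ and $b/l\to c$. This law is either continuous or a point mass. It is continuous if $\dot H'a_n$ has positive variance or $\dot H'v_t$ has positive long-run variance. In the degenerate case it is continuous if $\E\Var(\dot H'X_{nt}|\alpha_n,\gamma_t)>0$.
\item $T^r(\hat\theta_*-\hat\theta_{NT})\to0$ in probability.
\end{enumerate}
\end{theorem}

Appendix \ref{appB} gives the proof. Thus all of Theorem \ref{thm1} applies unless $J$ is a point mass. By (c), when the quantiles are unique, the endpoints agree to first order with those of the infeasible interval built on the full-sample estimate.

\begin{example}[A non-Gaussian limit]
Menzel (2021) and Miao (2026) study the mean of $X_{nt}=\alpha_n\gamma_t+\varepsilon_{nt}$ with centered shocks. The limit is a product of two normal variables plus a third. Under Assumption \ref{a1}, with moments of all orders and $\Var(\varepsilon_{nt})>0$, our interval has coverage error $O(T^{-A})$ for every $A$. The user does not need to know that the problem is degenerate.
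\end{example}

\subsection{Linear Regression}
Suppose that $(Y_{nt},X_{nt}')'$ satisfies Assumption \ref{a1} and has moments of all orders. Let $Y_{nt}=X_{nt}'\beta+U_{nt}$, where $\E[X_{nt}U_{nt}]=0$ and $\E[X_{nt}X_{nt}']$ is nonsingular. Let $\theta=\iota'\beta$ for a fixed vector $\iota$, and put $\psi_{nt}=\iota'\E[X_{nt}X_{nt}']^{-1}X_{nt}U_{nt}$.

\begin{corollary}
Suppose that one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $\E[\psi_{nt}|\alpha_n]$ has positive variance, or $\E[\psi_{nt}|\gamma_t]$ has positive long-run variance.
\item Both conditional expectations vanish, and $\E\Var(\psi_{nt}|\alpha_n,\gamma_t)>0$.
\end{enumerate}
Then the one-sided and two-sided intervals built from the least squares estimator have coverage error $O(T^{-A})$ for every $A$.
\end{corollary}

Indeed, least squares is a smooth function of the means of $X_{nt}X_{nt}'$ and $X_{nt}Y_{nt}$, with linear term $\psi_{nt}$. It may be defined arbitrarily on blocks with a singular design.

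\section{Conclusion and Discussion}\label{sec4}
Under rapid mixing and a power expansion, the trade-off in the subsample size does not limit the polynomial order of coverage error. Ignorance of the rate or of the limit law does not limit it either. For smooth functions of means with all moments, the expansion follows from the two-way clustering model itself.

The result has three limitations. First, it is pointwise in the data generating process. We claim no uniformity near degeneracy or near a unit root, so there is no conflict with the impossibility results of Menzel (2021) and Hounyo, Lin, Song and Wang (2026). Second, the constants in Section \ref{sec2} are chosen for the proof, and the layout requires extremely large $T$. We report no simulations and make no claim about panels of ordinary size. Third, we have not verified Assumption \ref{a3} for nonsmooth estimators such as quantile regression.

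\appendix
\section{Proof of Theorem \ref{thm1}}\label{appA}
Call a quantity \emph{negligible} if it is $O(T^{-A})$ for every $A$. The letters $C$ and $\delta$ denote positive constants, and $T$ is large. For a polynomial, $\|\cdot\|_{\ell^1}$ is the sum of the absolute values of its coefficients.

Distinct blocks share no $\alpha_n$ and no $\varepsilon_{nt}$. Apply the definition of $\beta_\gamma$ once at each gap. The joint law of the blocks is then within $T\beta_\gamma(\lfloor\sqrt T\rfloor)$ in total variation of the product of their laws. This is negligible, so we treat the blocks as independent.

Write $R_j=R_{b_jl_j}$ and let $F_j$ be its distribution function. Let $\Omega$ be the event that, at every level, the pilot empirical distribution function of $l_j^r(\hat\theta-\theta)$ is uniformly within $T^{-1/10}$ of $F_j$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\PP(\Omega^c)\le2m\exp(-2T^{1/20})$. From now on we condition on a pilot in $\Omega$. Pilot quantities are then constants, and all bounds are uniform over $\Omega$.

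Put $\Delta=(\hat r-r)\log2$ and $\varsigma=l_m^r\hat\sigma_m$. The definitions give
\begin{gather}
(j_2-j_4)\Delta=\log\frac{l_{j_4}^r\hat s_{j_4}}{l_{j_2}^r\hat s_{j_2}},\qquad
\varsigma=l_{j_2}^r\hat s_{j_2}e^{-(m-j_2)\Delta},\label{Delta}\\
Z_j(\vartheta)=e^{(j-m)\Delta}\{R_j-l_j^r(\vartheta-\theta)\}/\varsigma.\label{Z}
\end{gather}

\begin{proof}[Proof of (a)]
If $F$ and $\tilde F$ are within $\epsilon$ in L\'evy distance, then
\[
F^{-1}(v-\epsilon)-\epsilon\le\tilde F^{-1}(v)\le F^{-1}(v+\epsilon)+\epsilon.
\]
Hence $\spr$ is Lipschitz for that distance near $J$. Also $\spr(J)>0$, since $J$ is continuous. Assumption \ref{a2} gives $l_j^r\hat s_j\to\spr(J)$ for $j=j_2,j_4$. By \eqref{Delta}, $m\Delta\to0$ and $\varsigma\to\spr(J)$. The median of the roots of level $\lfloor2m/3\rfloor$ is bounded, so
\begin{equation}\label{center}
\max_{j\le0.6m}l_j^r|\tilde\theta-\theta|\le T^{-r/15+o(1)}.
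\end{equation}
By \eqref{Z}, the pilot distribution of $\varsigma Z_{j_2}(\tilde\theta)$ tends to $J$. Since $h\to0$ and $J$ is continuous, $J(\varsigma\hat x)\to p$. In particular $\hat x$ is bounded.

For $|\eta|\le1/2$,
\[
\frac{G+\eta g}{1-G-\eta g}=\frac{G}{1-G}\cdot\frac{1+\eta(1-G)}{1-\eta G},
\]
and the last factor lies in $[1/3,3]$. So the continuous function $\Psi_p$ has limits $0$ and $1$ at $-\infty$ and $\infty$, and $\Psi_p(\hat L_p)=U$. It follows that
\begin{equation}\label{endpoint}
\Big|\frac{\hat\theta_*-\hat L_p}{\hat\sigma_m}-\hat x+hG^{-1}(U)\Big|\le h\log3.
\end{equation}
Thus $l_m^r(\hat\theta_*-\hat L_p)=\varsigma\hat x+o_{\PP}(1)$. Both claims follow, because $R_m\to_dJ$ and $l_m/T\to1$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{1. The pilot is polynomially accurate.} Use \eqref{expansion} with an $A$ below every positive element of $\mathcal E$. All levels have the same $\rho$, so for some $M$,
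\begin{equation}\label{close}
|\E\varphi(R_j)-\E\varphi(R_{j'})|\le C\|\varphi\|_MT^{-\delta},\qquad j_4\le j,j'\le m.
\end{equation}
Take smooth step functions of width $\epsilon$. The L\'evy distance between $F_{j_4}$ and $F_{j_2}$ is then at most $\epsilon+C\epsilon^{-M}T^{-\delta}$. Choose $\epsilon$ to be a small negative power of $T$. By \eqref{Delta} and the Lipschitz property of $\spr$, we get $m|\Delta|\le T^{-\delta}$ for a smaller $\delta$.

Let $\chi$ be $G$ or $g$. Its total variation is at most one, and $\sup_y|y\chi'(x-y)|\le C(1+|x|)$. The first fact and the definition of $\Omega$ let us replace a pilot average by an expectation. The second, with \eqref{center}, lets us remove the scale and centering errors in \eqref{Z}. Decreasing $\delta$ again,
\begin{equation}\label{pilot}
\big|\mathbb A_{0,j}\chi(x-uZ_j(\tilde\theta))-\E\chi(x-uR_j/\varsigma)\big|\le T^{-\delta}
\end{equation}
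for $j\le0.6m$ and $|x|,|u|\le\log T$. All levels used in Steps 2 and 3 of the construction are at most $0.6m$.

Write $\E\varphi_\eta(R_m/\varsigma)=C_0+\eta D$. By \eqref{close} and \eqref{pilot}, after a last decrease of $\delta$,
\begin{equation}\label{CD}
|C_0-p|+|D-\hat D|\le T^{-\delta},\qquad \min(D,\hat D)\ge e^{-C/h}.
\end{equation}
The lower bound holds because $\hat x$ is bounded and $R_m$ is tight.

\medskip
\emph{2. $P$ nearly vanishes at every true exponent.} We claim that for each $\lambda\in\mathcal E$ there is $\delta_\lambda>0$ with
\begin{equation}\label{root}
|P(2^{-\lambda})|\le T^{-\delta_\lambda}.
\end{equation}
If $2\lambda$ is an integer, the left side is eventually zero. Otherwise fix an integer $i\ge2$ with $(\lambda+1)/i\le\delta$, and let
\[
P_*(z)=\prod_{\lambda'\in\mathcal E,\ \lambda'\le\lambda+1}(z-2^{-\lambda'})^{d_{\lambda'}+1}.
\]
Eventually $k$ exceeds both $i$ and $\deg P_*$. For $j_i\le j\le j_i+2k$ we have $l_j=T^{1/i+o(1)}$. By \eqref{pilot} and \eqref{expansion}, uniformly in these $j$ and in $|x|,|u|\le k$,
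\[
\hat F_j(x,u)=F^*_j(x,u)+O(T^{-(\lambda+1)/i+o(1)}).
\]
Here $F_j^*(x,u)$ is the sum in \eqref{expansion} for $A=\lambda+1$ and $\varphi(y)=G(x-uy/\varsigma)$. It satisfies $P_*(\mathsf S)F^*_j=0$.

The candidate $z^{k-\deg P_*}P_*(z)$ therefore shows that the minimum of \eqref{prony} is at most $T^{-(\lambda+1)/i+o(1)}$. Since $\|P_i\|_{\ell^1}\le2^k$,
\begin{equation}\label{annihilate}
|P_i(\mathsf S)F^*_j(x,u)|\le T^{-(\lambda+1)/i+o(1)},\qquad j_i\le j\le j_i+k.
\end{equation}
Choose $(x,u)$ so that $\varphi$ is the test function in Assumption \ref{a3}(ii). This is possible because $\varsigma$ is bounded and $k\to\infty$.

Let $P_{**}(z)=P_*(z)/(z-2^{-\lambda})$. The operator $P_{**}(\mathsf S)$ annihilates every term of $F_j^*$ except the one with index $(\lambda,d_\lambda)$. It maps that term to $c_\lambda\Lambda_{\lambda,d_\lambda}(\varphi;\rho)l_j^{-\lambda}$ for a constant $c_\lambda\ne0$. On this geometric sequence, $P_i(\mathsf S)$ acts as multiplication by $P_i(2^{-\lambda})$. The two operators commute, so \eqref{annihilate} gives
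\[
|P_i(2^{-\lambda})|\,l_{j_i}^{-\lambda}\le T^{-(\lambda+1)/i+o(1)}.
\]
Hence $|P_i(2^{-\lambda})|\le T^{-1/i+o(1)}$. The other factors of $P$ have modulus at most one on $[0,1]$, which proves \eqref{root}.

\medskip
\emph{3. The extrapolation has negligible bias.} Write $z^{m-j_2}=w(z)+Q(z)P(z)^k$, and let $z_1,\dots,z_K\in[0,1]$ be the roots of $P^k$. A divided difference of order $a$ of $z^{m-j_2}$ on $[0,1]$ lies in $[0,m^a]$. Newton's interpolation formula therefore gives $\|w\|_{\ell^1}\le(2m)^K$. The quotient $Q(z)$ is the divided difference at $z_1,\dots,z_K,z$. It has nonnegative coefficients, so $\|Q\|_{\ell^1}=Q(1)\le m^K$. Both norms are at most $\exp\{C(\log\log T)^4\}=T^{o(1)}$.

Fix $i\ge0$ and $\lambda\in\mathcal E$. For $y_j=j^i2^{-\lambda j}$,
\begin{equation}\label{exact}
y_m-\sum_aw_ay_{j_2+a}=(z\partial_z)^i\{z^{j_2}Q(z)P(z)^k\}\big|_{z=2^{-\lambda}}.
\end{equation}
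The derivative on the right is $P^{k-i}$ times a polynomial of norm at most $T^{o(1)}$. By \eqref{root} and $k\to\infty$, the quantity \eqref{exact} is negligible.

Now let $\varphi(y)=\chi((\hat x-y/\varsigma)/h)$ with $\chi\in\{G,g\}$, and put $\varphi_{[i]}=(y\partial_y)^i\varphi$. The derivatives of $\chi$ decay exponentially. So each $\|\varphi_{[i]}\|_M$ is bounded by a power of $1/h$. Taylor's formula for $s\mapsto\varphi(e^sy)$ gives, for any fixed $I$,
\[
\E\varphi(e^{(j-m)\Delta}R_j)=\sum_{i<I}\frac{\{(j-m)\Delta\}^i}{i!}\E\varphi_{[i]}(R_j)+O(T^{-I\delta+o(1)}).
\]
Insert \eqref{expansion} to a high order. For $j_2\le j\le m$ and any $A$, the left side is then within $O(T^{-A})$ of a linear combination of finitely many sequences $j^i2^{-\lambda j}$. The list of sequences depends only on $A$, and the coefficients are at most $T^{o(1)}$.

By \eqref{Z}, \eqref{exact} and the bound on $\|w\|_{\ell^1}$, we conclude that
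\begin{equation}\label{bias}
\E\hat C_s(\eta,\theta)=\bar C_0+\eta\bar D,\qquad\text{where }\bar C_0-C_0\text{ and }\bar D-D\text{ are negligible.}
\end{equation}

\medskip
\emph{4. The recursion has negligible bias.} Put $\eta^*=(p-\bar C_0)/\bar D$ and $\tau=1-\bar D/\hat D$. By \eqref{CD} and \eqref{bias}, $|\eta^*|+|\tau|\le T^{-\delta/2}$. Also put
\[
B=1+(1+\|w\|_{\ell^1})/\hat D,\qquad\text{so that}\qquad B^k\le\exp(Ck\sqrt{\log T})=T^{o(1)}.
\]
Write $\hat C_s(\eta,\theta)=\bar C_0+\eta\bar D+\xi_s+\eta\xi_s'$. The pairs $(\xi_s,\xi'_s)$ are centered and independent across batches. Let $\eta_s^\circ$ follow \eqref{recursion} at $\vartheta=\theta$ without clipping. Then
\begin{equation}\label{linear}
\eta^\circ_s-\eta^*=\tau(\eta^\circ_{s-1}-\eta^*)-(\xi_s+\eta^\circ_{s-1}\xi'_s)/\hat D.
\end{equation}
Since $\eta^\circ_{s-1}$ is independent of batch $s$, we get $\E\eta_k^\circ-\eta^*=-\tau^k\eta^*$. This is negligible because $k\to\infty$.

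By Hoeffding's inequality, all $|\xi_s|$ and $|\xi_s'|$ are at most $T^{-1/10}\|w\|_{\ell^1}$ outside an event of negligible probability. When these bounds hold, induction in \eqref{linear} gives $\max_s|\eta_s^\circ|=o(1)$, so no clipping occurs. In all cases $|\eta_k^\circ|\le B^k$. Hence $\E\eta_k(\theta)-\eta^*$ is negligible.

The main block is independent of the batches, and $\bar C_0+\bar D\eta^*=p$. Therefore
\begin{equation}\label{mean}
\E\Psi_p(\theta)=C_0+D\,\E\eta_k(\theta)=p+O(T^{-A})\qquad\text{for every }A.
\end{equation}

\medskip
\emph{5. $\Psi_p$ is increasing.} On $|\eta|\le1/2$, the function $\hat C_s$ has Lipschitz constant at most $\|w\|_{\ell^1}$ in $\eta$ and at most $\|w\|_{\ell^1}/(h\hat\sigma_{j_2+K})$ in $\vartheta$. By induction in \eqref{recursion}, $\eta_k(\cdot)$ has Lipschitz constant at most $B^k/(h\hat\sigma_{j_2+K})$. Let $y=\{\hat x-(\hat\theta_*-\vartheta)/\hat\sigma_m\}/h$. Since $|g'|\le g$, for almost every $\vartheta$,
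\[
\Psi_p'(\vartheta)\ge\frac{g(y)}{h\hat\sigma_m}\Big(\frac12-B^k\frac{\hat\sigma_m}{\hat\sigma_{j_2+K}}\Big)>0,
\]
because $\hat\sigma_m/\hat\sigma_{j_2+K}=T^{-r/2+o(1)}$. Thus $\hat L_p\le\theta$ if and only if $U\le\Psi_p(\theta)$. Part (b) follows from \eqref{mean}.
\end{proof}

\begin{proof}[Proof of (c)]
The values of $J(\varsigma\hat x)$ for the two confidence levels tend to $p$ and $p'$. By uniform continuity of $J$, the first $\hat x$ eventually exceeds the second by a positive constant. Since the same $U$ is used, \eqref{endpoint} gives $\hat L_p<\hat L_{p'}$ on $\Omega$. The event $\hat L_{p'}=\theta$ requires $U=\Psi_{p'}(\theta)$ and has probability zero. Subtracting the two versions of (b) proves (c).
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{appB}
\begin{proof}
All bounds are uniform for $\rho=b/l\in[c/2,2c]$, and ``negligible'' now refers to powers of $l$. With bars denoting block means, put
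\[
W=(W_1,W_2)=\big(\sqrt l\,(\bar a+\bar v),\ l\bar e\big),\qquad\text{so that}\qquad\bar X_{bl}-\mu=l^{-1/2}W_1+l^{-1}W_2.
\]
We expand the characteristic function $\phi_W$ of $W$, first over dates and then over individuals. Fix an order $I$.

\medskip
\emph{1. Expansion over dates.} For $u=(u_1,u_2)$, we have $u'W=\rho^{-1/2}u_1'V_0+S$, where
\[
V_0=b^{-1/2}\sum_{n\le b}a_n,\qquad S=l^{-1/2}\sum_{t\le l}Y_t,\qquad Y_t=u_1'v_t+(\rho b)^{-1/2}\sum_{n\le b}u_2'e_{nt}.
\]
Given $\gamma_t$, the $e_{nt}$ are i.i.d.\ and centered. So $\E|Y_t|^q\le C_q|u|^q$ for every $q$. Given $\alpha=(\alpha_n)$, the sequence $Y_t$ is stationary and centered, and its mixing coefficients are at most $\beta_\gamma$. The moment bound of Lemma \ref{le1}, applied conditionally, shows that $W$ has bounded moments of every order.

Take $I'$ and $q$ from Lemma \ref{le2} for $A=I/2$, with $q\ge2I'$. Suppose that $|u|\le l^\epsilon$, where $\epsilon\le1/40$. By Markov's inequality, $\E[|Y_t|^q|\alpha]\le l^{q/20}$ outside an event of negligible probability. In that case
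\begin{equation}\label{conditional}
\E[e^{\ii S}|\alpha]=\exp\Big\{\sum_{j=2}^{I'}\frac{\ii^j}{j!}\kappa_j(S|\alpha)\Big\}+O(l^{-I/2}),
\end{equation}
where $\kappa_j$ denotes the $j$th cumulant.

\medskip
\emph{2. The conditional cumulants are polynomials in one i.i.d.\ sum.} Let $k_j(\alpha_n,\gamma_t)$ be the $j$th cumulant tensor of $e_{nt}$ given $(\alpha_n,\gamma_t)$. Put
\[
\bar k_j(\cdot)=\E k_j(\alpha_1,\cdot),\qquad V_j=b^{-1/2}\sum_{n\le b}\{k_j(\alpha_n,\cdot)-\bar k_j\}.
\]
Note that $\bar k_1=0$. The vector $V=(V_0,\dots,V_{I'})$ is a normalized sum of centered i.i.d.\ elements of a finite product of copies of $\mathbb R$ and $L^q(\mathrm{law}(\gamma_1))$. Their norms have moments of all orders by Jensen's inequality.

Write $v_t=v(\gamma_t)$. Given $\alpha$ and all the $\gamma_t$, the $Y_t$ are independent, and their $j$th cumulants are $y_j(\gamma_t)$, where
\[
y_1=u_1'v+\rho^{-1/2}u_2'V_1,\qquad
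y_j=\rho^{-j/2}\big(b^{1-j/2}\bar k_j+b^{(1-j)/2}V_j\big)[u_2,\dots,u_2]\quad(j\ge2).
\]
The law of total cumulance (Brillinger, 1969) gives
\[
\kappa_j(S|\alpha)=l^{-j/2}\sum_{\mathcal P}\cum\Big(\sum_{t\le l}y_{|B|}(\gamma_t):B\in\mathcal P\Big).
\]
The sum runs over the partitions of $\{1,\dots,j\}$, and the cumulants on the right are taken over $\gamma$ with $V$ fixed.

Apply Lemma \ref{le1} and substitute $b=\rho l$. The exponent in \eqref{conditional} becomes
\[
-\tfrac12u'\Sigma(V)u+\sum_{j\ge1}l^{-j/2}\Pi_j(V,u),\qquad
u'\Sigma(V)u=K_2(y_1,y_1)+\rho^{-1}u_2'\E[\bar k_2(\gamma_1)]u_2,
\]
up to a negligible multiple of a power of $1+\|V\|+|u|$. The sum is finite, and the $\Pi_j$ are continuous polynomials that depend on $\rho$ but not on $l$. The matrix $\Sigma(V)$ is positive semidefinite and quadratic in $V$.

If $\epsilon$ is small, the sum is bounded on the event $\|V\|\le l^\epsilon$, whose complement has negligible probability. Expand its exponential and take expectations. For $|u|\le l^\epsilon$ and some $M$,
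\begin{equation}\label{dates}
\phi_W(u)=\sum_{j<I}l^{-j/2}\E F_{j,u}(V)+O\big((1+|u|)^Ml^{-I/2}\big).
\end{equation}
Here
\[
F_{j,u}(V)=\tilde\Pi_j(V,u)\exp\{\ii\rho^{-1/2}u_1'V_0-\tfrac12u'\Sigma(V)u\},
\]
where the $\tilde\Pi_j$ are continuous polynomials and $\tilde\Pi_0=1$.

\medskip
\emph{3. Expansion over individuals.} Each derivative of $F_{j,u}$ in $V$ is a polynomial times the same exponential. Since $\Sigma(V)$ is positive semidefinite, each derivative of that exponential in $u$ is bounded by a multiple of a power of $1+\|V\|$, uniformly in $u$. Hence
\[
\|\partial_u^\nu D_V^iF_{j,u}(V)\|\le C_\nu(1+|u|)^{M}(1+\|V\|)^{C_\nu},
\]
where $M$ depends on $i$ and $j$ but not on the multi-index $\nu$. Applying Lemma \ref{le3} to each term of \eqref{dates} gives
\begin{equation}\label{cf}
\phi_W(u)=\sum_{j<I}l^{-j/2}c_j(u;\rho)+\mathcal R_I(u),
\end{equation}
with $|\mathcal R_I(u)|\le C(1+|u|)^Ml^{-I/2}$ and $|\partial_u^\nu c_j|\le C_\nu(1+|u|)^M$. After increasing $M$, the remainder bound also holds trivially for $|u|>l^\epsilon$. The $c_j$ do not depend on $I$, by uniqueness of expansions at fixed $\rho$.

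The expansion can be differentiated. The derivatives of $\phi_W$ are bounded, because the moments of $W$ are. So $|\partial^\nu\mathcal R_{2I}|\le C_\nu(1+|u|)^M$. Apply the interpolation inequality
\[
\|\mathcal R\|_{C^s}\le C\|\mathcal R\|_{C^0}^{1/2}\|\mathcal R\|_{C^{2s}}^{1/2}
\]
to $\mathcal R_{2I}$ on unit balls, and add back the terms with $I\le j<2I$. This yields
\begin{equation}\label{derivative}
|\partial^\nu\mathcal R_I(u)|\le C_\nu(1+|u|)^Ml^{-I/2},
\end{equation}
where $M$ depends only on $I$.

\medskip
\emph{4. Proof of (a).} Let $\Phi$ be smooth, with each derivative of at most polynomial growth. Write $\Phi(w)=(1+|w|^2)^s\tilde\Phi(w)$. For large $s$, the derivatives of $\tilde\Phi$ up to order $M+\dim W+1$ are integrable. Then $\tilde\Phi(w)=\int e^{\ii u'w}\Theta(u)\,du$ with $\int(1+|u|)^M|\Theta(u)|\,du<\infty$, and
\[
\E\Phi(W)=\int\Theta(u)\,(1-\nabla_u^2)^s\phi_W(u)\,du.
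\]
By \eqref{cf} and \eqref{derivative}, $\E\Phi(W)$ has an expansion in powers of $l^{-1/2}$ with remainder $O(l^{-I/2})$. Its coefficients are linear in $\Phi$. The coefficients and the remainder are controlled by growth bounds on finitely many derivatives of $\Phi$.

Outside an event of negligible probability, $\bar X_{bl}$ lies in a ball on which $H$ is smooth. There, Taylor's formula gives polynomials $Q_j$ with
\[
R_{bl}=\sum_{j<I}l^{-j/2}Q_j(W)+O\big(l^{-I/2}(1+|W|)^C\big).
\]
If $r=1/2$, then $Q_0=\dot H'W_1$. If $r=1$, then $\dot H'W_1=0$ almost surely and $Q_0=\dot H'W_2+\frac12W_1'\ddot HW_1$, where $\ddot H$ is the Hessian at $\mu$.

Expand $\varphi(R_{bl})$ around $Q_0(W)$. Up to $O(\|\varphi\|_Il^{-I/2})$, its expectation is a finite sum of terms $l^{-j/2}\E\Phi(W)$, where $\Phi$ is a polynomial times $\varphi^{(i)}\circ Q_0$. Each term has the expansion just obtained, with constants at most $C\|\varphi\|_{M'}$ for some $M'$. This proves Assumption \ref{a3}(i), and (ii) is vacuous.

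\medskip
\emph{5. Proof of (b) and (c).} Let $\Gamma=(\Gamma_0,\Gamma_1,\dots)$ be the Gaussian counterpart of $V$. The leading coefficient in \eqref{cf} is $\E F_{0,u}(\Gamma)$, which is continuous in $\rho$. At $\rho=c$ it is the characteristic function of
\[
W_\infty=\big(c^{-1/2}\Gamma_0+\mathbb G(v),\ c^{-1/2}\{\mathbb G(\Gamma_1)+\zeta\}\big).
\]
Here $\mathbb G$ is a centered linear Gaussian process with covariance $K_2$, $\zeta\sim N(0,\E\bar k_2(\gamma_1))$, and $\Gamma$, $\mathbb G$ and $\zeta$ are independent. Hence $R_{bl}\to_dQ_0(W_\infty)$.

This limit lies in the sum of the Gaussian chaoses of order at most two. Diagonalizing its quadratic part writes it as a constant plus a sum of independent terms $s_iZ_i+s_i'(Z_i^2-1)$, with $Z_i$ standard normal. It therefore has no atoms unless it is constant.

For $r=1/2$, its variance is $c^{-1}\Var(\dot H'a_n)$ plus the long-run variance of $\dot H'v_t$. For $r=1$, it has the independent summand $c^{-1/2}\dot H'\zeta$, whose variance is $c^{-1}\E\Var(\dot H'X_{nt}|\alpha_n,\gamma_t)$. This proves (b).

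Finally, the $e_{nt}$ are uncorrelated across individuals and have summable autocovariances. So their sum over any rectangle has second moment at most $C$ times its area. The analogous bounds hold for sums of $a_n$ and of $v_t$. Since $b_m/N\to1$ and $l_m/T\to1$, the versions of $W$ for the main block and the full panel differ by $o_{\PP}(1)$. As $R_{bl}=Q_0(W)+o_{\PP}(1)$, part (c) follows.
\end{proof}

\section{Technical Lemmas and Proofs}\label{appC}
In this appendix $\|\cdot\|_q$ is the $L^q$ norm. In Lemmas \ref{le1} and \ref{le2}, the sequences are strictly stationary with strong mixing coefficients at most $\beta_\gamma$. The constants depend on their laws only through $\beta_\gamma$. We use Davydov's inequality: variables $Y$ and $Y'$ separated by a gap $s$ have covariance at most $C\beta_\gamma(s)^{1-1/q-1/q'}\|Y\|_q\|Y'\|_{q'}$ in absolute value, when $1/q+1/q'<1$.

\subsection{Lemma \ref{le1}}
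\begin{lemma}\label{le1}
Let $\{\xi_t\}$ be such a sequence. For each $j$ there are bounded $j$-linear forms $K_j$ and $K_j'$ on $L^{2j}(\mathrm{law}(\xi_1))$ such that, for every $A$,
\[
\cum\Big(\sum_{t\le l}f_1(\xi_t),\dots,\sum_{t\le l}f_j(\xi_t)\Big)=lK_j(f_1,\dots,f_j)+K_j'(f_1,\dots,f_j)+O\Big(l^{-A}\prod_i\|f_i\|_{2j}\Big).
\]
The form $K_2$ is the long-run covariance. For centered $f_1$ and even $j$, $\|\sum_{t\le l}f_1(\xi_t)\|_j\le C\sqrt l\,\|f_1\|_{2j}$.
\end{lemma}

\begin{proof}
The case $j=1$ is trivial. If the dates $t_1,\dots,t_j$ have range $s$, they contain a gap of at least $s/j$. The joint cumulant of the $f_i(\xi_{t_i})$ would vanish if the groups on the two sides of the gap were independent. Compare each moment in the cumulant formula with its value under independence, using the inequalities of Davydov and H\"older. This bounds the cumulant by $C_A(1+s)^{-A}\prod_i\|f_i\|_{2j}$ for every $A$.

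Each pattern of dates with range $s$ occurs $(l-s)_+$ times in $\{1,\dots,l\}$. There are $O((1+s)^{j})$ such patterns. Replacing $(l-s)_+$ by $l-s$ gives the expansion. The moment bound follows by writing moments in terms of cumulants.
\end{proof}

\subsection{Lemma \ref{le2}}
\begin{lemma}\label{le2}
For every $A$ there are $I'$ and $q$ with the following property. If $Y_t$ is real and centered with $\|Y_t\|_q\le l^{1/20}$, then $S=l^{-1/2}\sum_{t\le l}Y_t$ satisfies
\[
\E e^{\ii S}=\exp\Big\{\sum_{j=2}^{I'}\frac{\ii^j}{j!}\kappa_j(S)\Big\}+O(l^{-A}).
\]
\end{lemma}

\begin{proof}
We derive a differential equation for $\phi(u)=\E e^{\ii uS}$ on $[0,1]$, in the manner of Tikhomirov (1980). Choose $I\ge4$ with $7I/20\ge A+1$. Put $I'=I-1$, $q=16I$ and $s=\lceil l^{1/20}\rceil$. By Lemma \ref{le1}, the part of $S$ over any interval of dates has $L^{8I}$ norm at most $Cl^{1/20}$.

Call a function of $u$ \emph{small} if its $a$th derivative is $O(l^{-2I/5+a/20})$ for $0\le a\le I$. Fix a date $t$. Say that a variable $Q$ has \emph{order} $j$, where $1\le j<I$, if it depends only on dates within $js$ of $t$ and $\|Q\|_{q/j}\le Cl^{-2j/5}$. We claim that for such $Q$,
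\begin{equation}\label{local}
\E[Qe^{\ii uS}]=p_Q(u)\phi(u)+\text{a small function},
\end{equation}
where $p_Q$ is a polynomial of degree at most $I-1-j$.

Let $Q^c=Q-\E Q$, and let $D$ be the part of $S$ from dates within $(j+1)s$ of $t$. Then $\|D\|_q\le Cl^{-2/5}$. The variable $e^{\ii u(S-D)}$ is a product of a past factor and a future factor, each at distance at least $s$ from $Q$. Two applications of Davydov's inequality show that $\E[Q^ce^{\ii u(S-D)}]$ and its first $I$ derivatives decay faster than any power of $l$. Taylor expansion of $e^{-\ii uD}$ therefore gives
\[
\E[Qe^{\ii uS}]=\E[Q]\,\phi(u)-\sum_{i=1}^{I-j-1}\frac{(-\ii u)^i}{i!}\E[Q^cD^ie^{\ii uS}]+\text{a small function}.
\]
The Taylor remainder contributes a small function by H\"older's inequality, because its $a$th derivative is bounded by $|D|^{\max(I-j,a)}$. The variable $Q^cD^i$ has order $j+i$. So \eqref{local} follows by downward induction from $j=I-1$.

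Apply \eqref{local} to $Q=l^{-1/2}Y_t$ and sum over $t$. We obtain $\phi'=p\phi+\mathcal R$, where $p$ is a polynomial of degree at most $I-2$ and $\mathcal R^{(a)}=O(l^{1-2I/5+a/20})$. The $a$th derivative of $1/\phi$ at zero is $O(l^{a/20})$. So the coefficients of $p$ are within $O(l^{1-7I/20})$ of the Taylor coefficients of $\phi'/\phi$ at zero. Therefore
\[
\phi'=\psi'\phi+O(l^{-A})\ \text{ on }[0,1],\qquad \psi(u)=\sum_{j=2}^{I'}\frac{(\ii u)^j}{j!}\kappa_j(S).
\]
We have $\kappa_2(S)\ge0$, and Lemma \ref{le1} gives $|\kappa_j(S)|\le Cl^{1-9j/20}\le C$ for $j\ge3$. Hence $\operatorname{Re}\{\psi(1)-\psi(u)\}\le C$ on $[0,1]$. Variation of constants gives $\phi(1)=e^{\psi(1)}+O(l^{-A})$.
\end{proof}

\subsection{Lemma \ref{le3}}
Let $\mathbb B$ be a finite product of separable $L^q$ spaces, where $2\le q<\infty$. For a smooth function $F:\mathbb B\to\mathbb C$, put
\[
|F|_{M,s}=\max_{0\le i\le M}\sup_x\|D^iF(x)\|/(1+\|x\|)^s.
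\]

\begin{lemma}\label{le3}
Let $V=b^{-1/2}\sum_{n\le b}\zeta_n$, where the $\zeta_n$ are centered and i.i.d.\ in $\mathbb B$ and $\|\zeta_n\|$ has moments of all orders. Let $\Gamma$ be centered Gaussian with the same covariance. There are linear functionals $\mathcal L_j$, with $\mathcal L_0F=\E F(\Gamma)$, such that for each $I$ there is $M$ for which, for every $s$,
\[
\Big|\E F(V)-\sum_{j<I}b^{-j/2}\mathcal L_jF\Big|\le C|F|_{M,s}\,b^{-I/2},\qquad\max_{j<I}|\mathcal L_jF|\le C|F|_{M,s}.
\]
\end{lemma}

\begin{proof}
The space $\mathbb B$ has type 2. So $\Gamma$ exists (Hoffmann-J{\o}rgensen and Pisier, 1976). By type 2 and Kahane's inequality, $b^{-1/2}$ times any sum of at most $b$ independent copies of $\zeta_1$ and $\Gamma$ has bounded moments of every order.

Define the commuting operators
\[
\mathsf AF(x)=\E F(x+b^{-1/2}\zeta_1),\qquad \mathsf BF(x)=\E F(x+b^{-1/2}\Gamma),\qquad \mathsf D=\mathsf A-\mathsf B.
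\]
A bounded bilinear form has the same expectation at $(\zeta_1,\zeta_1)$ and at $(\Gamma,\Gamma)$, because on $\mathbb B$ it is a bounded pointwise limit of forms of finite rank. So Taylor's formula expands $\mathsf DF$ in powers of $b^{-1/2}$, starting at $b^{-3/2}$. In particular, $|\mathsf D^IF|_{0,s}\le Cb^{-3I/2}|F|_{3I,s}$.

Now multiply out $(\mathsf B+\mathsf D)^b$, stopping at the $I$th occurrence of $\mathsf D$. This gives the identity of Bergstr\"om (1951):
\[
\mathsf A^b=\sum_{i<I}\binom bi\mathsf D^i\mathsf B^{b-i}+\sum_{n=I}^b\binom{n-1}{I-1}\mathsf D^I\mathsf B^{n-I}\mathsf A^{b-n}.
\]
Apply it to $F$ and evaluate at zero. The left side is $\E F(V)$. The second sum is at most $C\binom bIb^{-3I/2}|F|_{3I,s}$, which is of order $b^{-I/2}$. The $i$th term of the first sum is
\[
\binom bi\E(\mathsf D^iF)\big(\sqrt{1-i/b}\,\Gamma\big).
\]
Taylor's formula expands it in nonnegative powers of $b^{-1/2}$, starting at $b^{-i/2}$. The number of derivatives needed depends only on $I$. Collecting powers proves the lemma.
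\end{proof}

\end{document}
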